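# Stepsize Thresholds for the Multi-Path Utility Maximization Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distributed algorithm of Lin and Shroff for multi-path utility maximization, which makes $K$ dual updates before each relaxed primal update. Assume that the objective is closed and concave, that a stationary point exists, and that the largest relaxation parameter is $\beta\in(0,1]$. We prove convergence, for every finite $K$, whenever the normalized dual stepsize is below $1+\big(\frac{2-\beta}{2+\beta}\big)^{1/K}$. This threshold is exact for every odd $K$ and every $\beta$. For every even $K$, we construct a single-link linear program on which the algorithm fails at a normalized stepsize of at most $2-c_0\beta/K$, where $c_0>0$ is an absolute constant. Hence, for either parity, the true threshold lies below 2 by an amount of exact order $\beta/K$. Its precise value for even $K$ remains open.

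## 1 Introduction

Consider $I$ users who share $L$ links. User $i$ has $J(i)$ paths and a concave utility $f_i$. It selects its rates from $C_i=\{\vec x_i\ge0:\sum_jx_{ij}\in D_i\}$, where $D_i$ is an interval. Given $E^l_{ij}\ge0$ and $R^l>0$, the multi-path utility maximization problem is

$$\max_{\vec x_i\in C_i}\ \sum_{i=1}^I f_i\Big(\sum_{j=1}^{J(i)}x_{ij}\Big)\quad\text{subject to}\quad\sum_{i,j}E^l_{ij}x_{ij}\le R^l,\quad l=1,\dots,L.\tag{1}$$

Flow control is the basic example. In large networks, (1) also describes QoS routing, where the $f_i$ are linear, and static pricing, where they are revenue functions [1].

The objective of (1) need not be strictly concave. Lin and Shroff [1, 2] therefore add a proximal term, and move its center after every $K$ updates of the link prices. Their sufficient stepsize constant is $1/2$ for $K=1$, $4/(5K(K+1))$ for $1<K<\infty$, and $2$ for $K=\infty$. They conjectured that $1/2$ suffices for all $K$.

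We ask for the best constant as a function of both $K$ and the relaxation parameter. We determine it for all odd $K$. For even $K$, we determine its distance from 2 up to an absolute factor. Section 2 states the results, and Sections 3 and 4 prove them.

## 2 The Distributed Algorithm

Write the link constraints as $E\vec x\le R$. Let $f(\vec x)$ be the objective of (1), with value $-\infty$ outside $\prod_iC_i$. Let $A$, $V$ and $B$ be the diagonal matrices of the link stepsizes $\alpha^l>0$, the proximal weights $c_i>0$ and the relaxation parameters $\beta_i\in(0,1]$. In $V$ and $B$, the entry of user $i$ is repeated for each of its paths.

**Algorithm $\mathcal A$** ([1]). In round $t$, start from $\vec q(t,0)=\vec q(t)$ and write

$$\vec x(t,k)=\arg\max_{\vec x}\Big\{f(\vec x)-\vec q(t,k)^TE\vec x-\tfrac12(\vec x-\vec y(t))^TV(\vec x-\vec y(t))\Big\}.$$

- **A1)** For $k=0,\dots,K-1$, set $\vec q(t,k+1)=[\vec q(t,k)+A(E\vec x(t,k)-R)]^+$.
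- **A2)** Set $\vec q(t+1)=\vec q(t,K)$ and $\vec y(t+1)=\vec y(t)+B(\vec x(t,K)-\vec y(t))$.

A pair $(\vec y^*,\vec q^*)$ is a *stationary point* if $\vec y^*$ maximizes $f(\vec x)-\vec q^{*T}E\vec x$ and

$$\vec q^*\ge0,\qquad E\vec y^*\le R,\qquad\vec q^{*T}(R-E\vec y^*)=0.$$

In that case $\vec y^*$ solves (1). **Throughout, we assume that $f$ is closed, proper and concave, and that a stationary point exists.**

The *normalized stepsize* is the squared spectral norm

$$\Lambda=\|A^{1/2}EV^{-1/2}\|^2 .$$

If $\mathcal S$ and $\mathcal L$ are the largest row sum and column sum of $E$, then $\Lambda\le\mathcal S\mathcal L\max_l\alpha^l/\min_ic_i$.

**Proposition 1.** *Let $1\le K<\infty$ and $\beta=\max_i\beta_i$. If*

$$\Lambda<\rho_K(\beta):=1+\Big(\frac{2-\beta}{2+\beta}\Big)^{1/K},$$

*then algorithm $\mathcal A$ converges to a stationary point from every $\vec y(0)$ and every $\vec q(0)\ge0$. In particular, it suffices that*

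$$\max_l\alpha^l<\frac{\rho_K(\beta)}{\mathcal S\mathcal L}\min_ic_i .$$

**Proposition 2.** *Let $\beta_i=\beta\in(0,1]$ for all $i$.*

1. *Let $K$ be odd. Take any network of single-path users in which every link is used, and any $A,V$ with $\Lambda\ge\rho_K(\beta)$. There are capacities and concave utilities, linear or quadratic, for which algorithm $\mathcal A$ has an orbit of period two.*
2. *There is an absolute constant $c_0>0$ with the following property. For every even $K$ and every $\beta$, there is a single-link problem with linear utilities, $c_i=1$ and $\Lambda=\alpha\mathcal S\mathcal L\le2-c_0\beta/K$, on which algorithm $\mathcal A$ has a nonconvergent orbit.*

Let $\Lambda^*(K,\beta)$ be the largest constant that can replace $\rho_K(\beta)$ in Proposition 1. Taking $c_0\le2/3$, the two propositions give

$$\Lambda^*(K,\beta)=\rho_K(\beta)\ \text{ for odd }K,\qquad c_0\frac\beta K\le2-\Lambda^*(K,\beta)\le(\ln3)\frac\beta K\ \text{ for all }K.$$

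Since $\rho_K(\beta)>1/2$, the conjecture of [1] follows. For $K=3$ and $\beta=1$, for example, the constant rises from $1/15$ to $1.693\ldots$. Moreover, any $\Lambda<2$ can be used with any $K$, provided that $\beta$ is small enough.

The two parts of Proposition 2 have different causes. Part 1 comes from a linear recursion, which for even $K$ is stable at every $\Lambda<2$. Part 2 is a nonlinear oscillation, sustained by the rate limits of a single user.

## 3 Proof of Proposition 1

Put

$$\tau=\frac{2-\beta}{2+\beta},\quad r=\tau^{1/K},\quad\rho=1+r,\quad p=\frac1\rho,\quad\theta=\frac\beta{2-\beta},\quad\lambda=\theta\tau .$$

Thus $\tau\ge1/3$, $p>1/2$, $\theta\le1$ and $\lambda\le1/3$.

### 3.1 Preliminaries

We first remove the matrices. Fix a stationary point and let $\tilde E=A^{1/2}EV^{-1/2}$. The matrix

$$U=\rho^{-1/2}\begin{bmatrix}\tilde E\\(\rho\,\mathrm{Id}-\tilde E^T\tilde E)^{1/2}\end{bmatrix}$$

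is an isometry. Its lower block is nonsingular because $\Lambda<\rho$, so

$$\operatorname{range}U\cap(\mathbb R^L\times\{0\})=\{0\}.\tag{2}$$

Represent primal and dual vectors by

$$x=UV^{1/2}(\vec x-\vec y^*),\qquad u=\sqrt\rho\,\big(A^{-1/2}(\vec q-\vec q^*),\,0\big).$$

Define $g(x)=f(\vec y^*)-f(\vec x)+\vec q^{*T}E(\vec x-\vec y^*)$, and $h(u)=(R-E\vec y^*)^T\vec q$ for $\vec q\ge0$. Set both functions to $+\infty$ elsewhere. They are closed, convex and nonnegative, and they vanish at $0$. One round becomes

$$x_k=\operatorname{prox}_g(y-u_k),\qquad u_{k+1}=\operatorname{prox}_{\rho h}(u_k+\rho x_k),\qquad y^+=y+B\delta,\qquad u_0^+=u_K.$$

Here $\delta=x_K-y$, and a superscript $+$ refers to the next round. We also write $\delta_0=x_0-y$. The users correspond to orthogonal subspaces of $\operatorname{range}U$. The function $g$ is separable over these subspaces, and $B$ acts on the $i$-th one as $\beta_i$.

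The updates supply the subgradients

$$m_k=y-u_k-x_k\in\partial g(x_k),\qquad n_{k+1}=x_k+p(u_k-u_{k+1})\in\partial h(u_{k+1}).$$

With the convention $n_{K+1}=n_K$, define

$$G_k=n_{k+1}-x_k,\quad s_k=n_k-x_k,\quad\nu_k=n_{k+1}-n_k,\quad e_k=m_{k+1}-m_k,\quad\hat x_k=p(rx_k+x_{k+1}).$$

Let $a_k=|G_k|^2$ and $\varepsilon_k=|e_k|^2$. For $0\le k<K$,

$$u_k-u_{k+1}=\rho G_k,\quad e_k=rG_k+s_{k+1},\quad x_{k+1}-x_k=\rho G_k-e_k,\quad\hat x_k=n_{k+1}-pe_k.\tag{3}$$

Monotonicity of $\partial g$ and $\partial h$ gives

$$\kappa_k:=2rp\langle x_{k+1}-x_k,e_k\rangle\ge0,\qquad\eta_k:=|s_k|^2-a_k=|\nu_k|^2-2\langle G_k,\nu_k\rangle\ge|\nu_k|^2 .$$

Put $\ell_k=\kappa_k+\eta_{k+1}\ge0$. Expanding the squares by means of (3) yields

$$a_{k+1}=r^2a_k+(1-r)p\varepsilon_k-\ell_k,\qquad p^2|x_{k+1}-x_k|^2=a_k-p^2\varepsilon_k-\frac pr\kappa_k.\tag{4}$$

Next let $\varphi_k=\max_x\{\langle y-u_k,x\rangle-g(x)-|x|^2/2\}$, and put

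$$F_k=2\varphi_k+2h(u_k),\qquad N_k=F_k-a_k .$$

Since $\langle m_k,x_k\rangle\ge g(x_k)$, we have $F_k\ge|x_k|^2$. Define the nonnegative convexity gaps

$$\Pi_{ij}=2[g(x_j)-g(x_i)-\langle m_i,x_j-x_i\rangle],\qquad\Xi_{ij}=2[h(u_i)-h(u_j)-\langle n_j,u_i-u_j\rangle].$$

Abbreviate $\pi_k=\Pi_{k,k+1}$, $\chi_k=\Xi_{k,k+1}$ and $\sigma_k=\pi_k+\chi_k$. We also allow a formal index $i=*$, with $u_*=0$, $x_*=y$, $F_*=2\varphi_*=|y|^2$ and $\Pi_{*j}:=2g(x_j)\ge0$. For every $i$, including $*$, substitution shows that

$$2\varphi_i=2\varphi_j-2\langle x_j,u_i-u_j\rangle+|x_i-x_j|^2+\Pi_{ij}.\tag{5}$$

**Lemma 3.** *Let $\Delta_{ik}=|u_i-u_k|^2-|x_i-x_k|^2$ and $\mu_k=p(1+p)\varepsilon_k-\ell_k-p\kappa_k+\pi_k$. For $0\le k<K$,*

$$F_i=F_{k+1}+\varepsilon_k-r\rho a_k+|x_i-x_k|^2+p(|u_i-u_{k+1}|^2-|u_i-u_k|^2)+\pi_k+\Pi_{ik}+\Xi_{i,k+1},\tag{6}$$

$$F_i=N_{k+1}+\mu_k+|x_i-\hat x_k|^2+p(\Delta_{i,k+1}-\Delta_{ik})+\Pi_{ik}+\Xi_{i,k+1},\tag{7}$$

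$$N_k-N_{k+1}=2p\varepsilon_k-\ell_k+\sigma_k.\tag{8}$$

*For $0\le k\le K-2$, with $\zeta_k=\hat x_{k+1}-\hat x_k=\nu_{k+1}+p(e_k-e_{k+1})$,*

$$p(\pi_k+\pi_{k+1})\ge\kappa_k-2\langle\zeta_k,e_k\rangle,\tag{9}$$

$$p(\sigma_k+\sigma_{k+1})\ge\ell_k-2p\varepsilon_k+2p\langle e_k,e_{k+1}\rangle.\tag{10}$$

*Proof.* Use (5) for the pairs $(i,k)$ and $(k,k+1)$, together with the definition of $\Xi_{i,k+1}$. Apart from the three gaps, $F_i-F_{k+1}-|x_i-x_k|^2$ equals

$$2\langle G_k,u_i-u_{k+1}\rangle-2\rho\langle x_{k+1}-x_k,G_k\rangle+|x_{k+1}-x_k|^2 .$$

By (3), this gives (6). Equation (7) follows from (6), (4) and

$$rp|x_i-x_k|^2+p|x_i-x_{k+1}|^2=|x_i-\hat x_k|^2+rp^2|x_{k+1}-x_k|^2.$$

Taking $i=k$ in (6) and using (4) gives (8).

Inequality (9) restates

$$0\le\Pi_{k,k+2}=\pi_k+\pi_{k+1}+2\langle x_{k+2}-x_{k+1},e_k\rangle,$$

because $x_{k+2}-x_{k+1}=\rho\zeta_k-r(x_{k+1}-x_k)$. Likewise, $\Xi_{k,k+2}\ge0$ gives

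$$rp(\chi_k+\chi_{k+1})\ge2r\langle G_k,\nu_{k+1}\rangle=2\langle e_k,\nu_{k+1}\rangle+\eta_{k+1}+|\nu_{k+1}|^2 .$$

Adding this to (9) proves (10). ∎

The next lemma is the main estimate. It is proved in Section 3.3. Let

$$\mathcal J=K(|y|^2-F_K)+p(|u_0|^2-|u_K|^2),\qquad\omega=\max\{0,(K-5)/12\}.$$

**Lemma 4.** *There are $\gamma_0>0$ and $\gamma_1\ge0$, depending only on $K$ and $\beta$, such that, with $M=(\gamma_0+\gamma_1)(1-\tau)/\beta^2$,*

$$\mathcal R:=\mathcal J+\omega(F_0-F_K)+M(a_0-a_K/\tau)+\big(K(1-\beta)-2\omega\beta-\gamma_1\big)|\delta|^2-\gamma_0|\delta_0|^2\ge0 .$$

### 3.2 The Main Proof

For round $t$, define

$$\Phi_t=K\langle y,B^{-1}y\rangle+p|u_0|^2+\omega(F_0-|y|^2)\ \ge\ (K-\omega)|y|^2+p|u_0|^2.\tag{11}$$

Since $|x_K|^2\le F_K$, the primal update satisfies

$$\langle y^+,B^{-1}y^+\rangle-\langle y,B^{-1}y\rangle\le F_K-|y|^2-(1-\beta)|\delta|^2 .$$

For fixed $u_K$, the quantity $2\varphi_K-|y|^2=\max_x\{-2g(x)-2\langle u_K,x\rangle-|x-y|^2\}$ is concave in $y$, with gradient $2\delta$. Hence

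$$F_0^+-|y^+|^2\le F_K-|y|^2+2\beta|\delta|^2.$$

Lemma 4 now gives

$$\Phi_t-\Phi_{t+1}\ge\gamma_0|\delta_0|^2+\gamma_1|\delta|^2-M(a_0-a_K/\tau).\tag{12}$$

We next compare $a_0^+$ with $a_K$. Let $\xi=x_0^+-x_K$ and $\nu=n_1^+-n_K$. On the subspace of user $i$, firm nonexpansiveness of the proximal map gives $|\xi^{(i)}|^2\le\beta_i\langle\xi^{(i)},\delta^{(i)}\rangle$. Because $\delta_0^+=\delta-B\delta+\xi$, the same inequality holds with $\delta_0^+$ in place of $\delta$. Therefore

$$|\xi|\le\beta\min\{|\delta|,|\delta_0^+|\}.$$

Further, $G_0^+=G_K-\xi+\nu$, and monotonicity of $\partial h$ gives $\langle\nu,G_0^+\rangle\le0$. Thus

$$a_0^++|\nu|^2\le|G_K-\xi|^2=\frac{a_K}\tau+\frac{|\xi|^2}{1-\tau}-\frac{|(1-\tau)G_K+\tau\xi|^2}{\tau(1-\tau)} .$$

By the choice of $M$,

$$Z_{t+1}:=\gamma_0|\delta_0^+|^2+\gamma_1|\delta|^2+M(a_K/\tau-a_0^+)\ge M|\nu|^2+\frac{M|(1-\tau)G_K+\tau\xi|^2}{\tau(1-\tau)}.\tag{13}$$

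Let $\Psi_{t+1}=\Phi_{t+1}+Ma_K/\tau+\gamma_1|\delta|^2$, where the last two terms belong to round $t$. Then (12) says that

$$\Psi_t-\Psi_{t+1}\ge Z_t\ge0\qquad(t\ge1).$$

By (11), the iterates are bounded and $Z_t\to0$.

It follows from (13) that $\nu\to0$ and $(1-\tau)G_0^++\xi\to0$. But $G_0^+\in\mathbb R^L\times\{0\}$ and $\xi\in\operatorname{range}U$. By (2), both tend to zero, and so does $G_K$. The definition of $Z_t$ then gives $\delta_0\to0$.

We have shown that $x_0-y\to0$ and $u_1-u_0\to0$. By continuity, every limit point of $(\vec y(t),\vec q(t))$ is stationary. Now use one such limit point as the reference point in Section 3.1. The quantity $\Psi_{t+1}$ is a continuous function of $(\vec y(t),\vec q(t))$ on $\vec q\ge0$, and it vanishes at the reference point. So $\Psi_t$ tends to zero along a subsequence, and by monotonicity along the whole sequence. Convergence follows from (11). ∎

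### 3.3 Proof of Lemma 4

**The case $K=1$.** Take $\gamma_0=1$ and $\gamma_1=1-\beta$, so that $M=r\rho/(1-r)$. By (6) with $i=*$ and by (4),

$$\mathcal R\ge\varepsilon_0-r\rho a_0+M(a_0-a_1/r)=M\ell_0/r\ge0 .$$

**The case $K=2$.** Here $r\ge3^{-1/2}$. Take $\gamma_0=1-r$ and $\gamma_1=2(1-\beta)$. Then

$$M=\frac{(1+r^2)(3r^2-1)}{2(1-r^2)}+\frac{(1+r^2)^2}{4\rho}=\frac{r^2(2r-1)}{1-r}+M_1,\qquad M_1=\frac{r^4+2r^3+8r^2-2r-1}{4\rho}.$$

The first expression gives $(1-r)M\le2r^2$. The function $M_1$ increases with $r$ on this range, so $M_1\ge0.159$.

Use (6) with $i=*$ and with $i=k=1$, the bound $r|y-x_0|^2+|y-x_1|^2\ge rp|x_1-x_0|^2$, and (4). We obtain

$$\mathcal R\ge2\varepsilon_1+p\varepsilon_0-\kappa_0-\rho(2r-1)a_1+M(a_0-a_2/r^2).$$

Now insert $a_2\le r^2a_1+(1-r)p\varepsilon_1$, and then $a_1\le|s_1|^2=r^2a_0+(1-r)p\varepsilon_0-\kappa_0$. Since $a_0-|s_1|^2=(1-r)p|x_1-x_0|^2+\kappa_0/r$, the result is

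$$\mathcal R\ge(1-r)p\big(2\varepsilon_0+M_1|x_1-x_0|^2\big)+\Big(\frac{3r-2}{1-r}+\frac{M_1}r\Big)\kappa_0 .$$

The first term is at least $(1-r)\sqrt{2M_1}\,\kappa_0/r$, and $\sqrt{2M_1}\ge0.56$. Hence

$$r(1-r)\mathcal R\ge(3.56r^2-3.279r+0.719)\,\kappa_0\ge0\qquad\text{for }r\ge3^{-1/2}.$$

**A common estimate for $K\ge3$.** Take

$$\gamma_0=p-\beta/2>0,\qquad\gamma_1=K(1-\beta)-2\omega\beta+(K-1)\beta/2-p\ \ge\ (K-1)/2-2\omega-p>0 .$$

Summing (7) with $i=*$ gives

$$\mathcal J\ge\sum_{k=0}^{K-1}\big(N_{k+1}-F_K+\mu_k+|y-\hat x_k|^2\big)+p(|\delta_0|^2-|\delta|^2).\tag{14}$$

To control $|\delta|$, we must also compare the points $\hat x_k$ with $x_K$. Let $\bar e=e_1+\dots+e_{K-2}$ and $z=m_K-m_1=\bar e+e_{K-1}$. The definitions and (5) give

$$\begin{aligned}
\Delta_{K1}&=|z|^2+\Pi_{K1}+\Pi_{1K},\\
\Pi_{1K}+\Xi_{1K}&=N_1-N_K-2\langle G_K,z\rangle-2\langle n_K-n_2,G_1\rangle-|n_K-n_2|^2,\\
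r(\Pi_{1,K-1}-\Pi_{1K})&=r\Pi_{K,K-1}+2\langle\rho G_K-e_{K-1},z\rangle,\\
\Xi_{2K}-\Xi_{1K}&=-\chi_1+2\rho\langle n_K-n_2,G_1\rangle .
\end{aligned}$$

Add $\rho$ times the second identity to the last two, and drop nonnegative terms. This yields

$$\Pi_{1K}\le\rho(N_1-N_K)-\chi_1-2\langle e_{K-1},z\rangle+r\Pi_{K,K-1}.$$

The first identity therefore gives

$$\Delta_{K1}\le|\bar e|^2+\rho(N_1-N_K)-\chi_1+\Pi_{K1}+r\Pi_{K,K-1}.$$

Sum (7) with $i=K$ over $1\le k<K$. The gaps $\Pi_{Kk}$ in that sum absorb the last two terms above, so

$$0\ge\sum_{k=1}^{K-1}\big(N_{k+1}-F_K+\mu_k+|x_K-\hat x_k|^2\big)-(N_1-N_K)+p\chi_1-p|\bar e|^2.\tag{15}$$

We add $\theta$ times (15) to (14). The squared distances combine as follows:

$$|y-\hat x_0|^2+\tfrac\beta2|\delta_0|^2=\lambda p^2|x_1-x_0|^2+(1+\tfrac\beta2)|y-Y_0|^2,\qquad Y_0=\hat x_0-\lambda p(x_1-x_0),$$

$$|y-\hat x_k|^2+\theta|x_K-\hat x_k|^2=\tfrac\beta2|\delta|^2+\frac{|y-Y_k|^2}{1+\theta},\qquad Y_k=(1+\theta)\hat x_k-\theta x_K\quad(k\ge1).$$

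Let $\Sigma\ge0$ be the sum of the $K$ terms involving $Y_0,\dots,Y_{K-1}$.

In the resulting lower bound on $\mathcal R$, the terms in $|\delta_0|^2$ and $|\delta|^2$ cancel. After substituting $F_k=N_k+a_k$, the difference $N_k-N_{k+1}$ has weight

$$w_0=\omega,\qquad w_k=\omega+k+\theta(k-2)\quad(k\ge1).$$

Express $p^2|x_1-x_0|^2$ by (4). Since $M=\tau K/\beta-(2+4\omega)/(2+\beta)$, the terms in $a_0$ and $a_K$ are then

$$(M+\omega+\lambda)a_0-\big(K+\theta(K-1)+\omega+M/\tau\big)a_K=(K/\beta-1-\omega)(\tau a_0-a_K/\tau).$$

By (4), this equals $\sum_k\Gamma_k(\ell_k-(1-r)p\varepsilon_k)$, where

$$\Gamma_k=(K/\beta-1-\omega)\,\tau^{1-2t_k},\qquad t_k=(k+1)/K .$$

Finally, insert (8), and use $w_1+\theta p\ge p$. We arrive at

$$\mathcal R\ge\sum_{k=0}^{K-1}\Big[pQ_k\varepsilon_k+(\Gamma_k-W_k)\ell_k+p\eta_{k+1}+(k+1)\pi_k+pk\chi_k\Big]-\theta p|\bar e|^2+\Sigma,\tag{16}$$

where

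$$\begin{aligned}
W_0&=\omega+1+p+\lambda p/r,&Q_0&=2\omega+1+(1-\lambda)p-(1-r)\Gamma_0,\\
W_k&=w_k+(1+\theta)(1+p),&Q_k&=2w_k+(1+\theta)(1+p)-(1-r)\Gamma_k\qquad(k\ge1).
\end{aligned}$$

The coefficient of $\ell_k$ may be negative. We will cover its deficit $T_k=\max\{0,W_k-\Gamma_k\}$ by using $T_k$ times (9) or (10).

Note that $W_k\le\omega+2k+2p$ for $k\ge1$. We also have

$$\Gamma_k\ge(K-1-\omega)\psi(t_k),\qquad(1-r)\Gamma_k\le\tau^{0.9-2t_k},\tag{17}$$

where $\psi(t)=3^{2t-1}$ for $t\le\frac12$ and $\psi(t)=\exp(2t-1)$ for $t\ge\frac12$.

The first bound in (17) holds because $\exp\beta\le1/\tau\le3$, and because $\exp(\beta s)/\beta$ decreases on $0<\beta\le1$ when $0\le s\le1$. For the second, put $s=\frac12\ln(1/\tau)<0.55$. Then $\beta=2\tanh s$, and

$$K(1-r)/\beta\le s\coth s\le1+s^2/3\le\exp(s/5)=\tau^{-0.1}.$$

In particular, (17) gives $Q_0\ge1/3$ for all $K\ge3$.

**The case $K\ge5$.** Here $r>0.8$ and $p<0.555$. By (17), $(1-r)\Gamma_k\le k$ for $k\ge1$, so $Q_{K-1}\ge0$. Also,

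$$\begin{aligned}
\Gamma_0&\ge(11K-7)(1+2/K)/36\ge\omega+1.79\ge W_0,\\
\Gamma_{K-2}&\ge1.82\,(11K-7)(1.4-2/K)/12\ge\omega+2K-2.89\ge W_{K-2},\\
\Gamma_{K-1}&\ge2.7\,(11K-7)/12\ge\omega+2K-0.89\ge W_{K-1}.
\end{aligned}$$

The middle line uses the tangent to $\exp$ at $0.6$. Thus $T_0=T_{K-2}=T_{K-1}=0$.

We claim that, for $k\ge1$,

$$Q_k-2T_k\ge d_k:=2\omega+k+\tfrac32+\theta(2k-\tfrac52).\tag{18}$$

If $T_k=0$, this follows from $(1-r)\Gamma_k\le k$. Otherwise $Q_k-2T_k=\rho\Gamma_k-(1+\theta)(1+p)$, and it suffices to show that $\rho\Gamma_k\ge2\omega+3k+2.11$. By (17) and $\rho\ge2-1.1/K$, it is enough that

$$\big(\tfrac{11}6-2.2s\big)\psi(t)\ge3t+\tfrac16-1.7s\qquad\text{for }0\le s\le\tfrac15,\ 0\le t\le1 .$$

This inequality is affine in $s$, which stands for $1/K$. It holds at both endpoints, since minimization on each half of $[0,1]$ gives

$$\tfrac{11}6\psi(t)-3t>0.26,\qquad1.39\,\psi(t)-3t>-0.12.$$

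This proves (18).

From (18) we get $2T_k\le Q_k-d_k\le k+0.11\le d_k$. Hence $T_{k-1}+T_k\le k$, so the gaps in (16) suffice to apply $T_k$ times (10) for every $k$. Consequently

$$\rho\mathcal R\ge\mathcal Q-\theta|\bar e|^2,\qquad\mathcal Q=\sum_{k=1}^{K-2}\Big[T_k|e_k+e_{k+1}|^2+(d_k-T_k-T_{k-1})\varepsilon_k\Big].$$

Put $b_0=0$ and $b_k=T_k/d_k\le1/2$. Since $b_{K-2}=0$,

$$\bar e=\sum_{k=1}^{K-2}\big[b_k(e_k+e_{k+1})+(1-b_k-b_{k-1})e_k\big].$$

The $d_k$ increase, so $0\le1-b_k-b_{k-1}\le(d_k-T_k-T_{k-1})/d_k$. The Cauchy–Schwarz inequality therefore gives $|\bar e|^2\le\mathcal Q\sum_{k=1}^{K-2}1/d_k$. Finally, $d_k\ge\theta(2\omega+3k-1)$, so by convexity

$$\theta\sum_{k=1}^{K-2}\frac1{d_k}\le\int_{1/2}^{K-3/2}\frac{ds}{2\omega+3s-1}=\frac{\ln19}3<1 .$$

Hence $\mathcal R\ge0$.

**The case $K=4$.** Here $r>0.759$ and $p<0.569$. From (17),

$$(T_0,T_1,T_2,T_3)\le(0.09,\ 0.14,\ 0.2,\ 0),\qquad(Q_0,Q_1,Q_2,Q_3)\ge(\tfrac13,\ 1.88,\ 3.56+1.5\theta,\ 4).$$

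Apply $T_0$ times (9) for $k=0$, and $T_k$ times (10) for $k=1,2$. The terms in $\nu_1$ and $\eta_1$ are at least

$$(p-T_0)|\nu_1|^2-2T_0\langle\nu_1,e_0\rangle\ge-0.02\,\varepsilon_0.$$

Using $2\langle e_k,e_{k+1}\rangle\ge-\varepsilon_k-\varepsilon_{k+1}$, and setting $T_{-1}=0$, we find

$$\rho\mathcal R\ge\sum_{k=0}^3(Q_k-3T_k-T_{k-1})\varepsilon_k-0.04\,\varepsilon_0-\theta|e_1+e_2|^2\ge\theta\big(1.37\varepsilon_1+4.3\varepsilon_2-|e_1+e_2|^2\big).$$

This is nonnegative because $1/1.37+1/4.3<1$.

**The case $K=3$.** Here $r>0.6933$, $W_0\le1.875$ and $W_1\le3.19$. By (17), $T_0\le0.49$, $T_1\le0.4$ and $T_2=0$. Also $Q_0$, $Q_1-\theta$ and $Q_2$ are positive. Since $T_k\le p$, applying $T_k$ times (9) gives

$$\mathcal R\ge\Sigma-\frac{T_0^2}{pQ_0}|\zeta_0|^2-\frac{T_1^2}{p(Q_1-\theta)}|\zeta_1|^2 .$$

If $\theta\le1/2$, then $3/\beta-1\ge3.5$. So $T_0=T_1=0$, and we are done.

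Let $\theta>1/2$. When $T_k>0$, we have $\Gamma_k=W_k-T_k$. This gives $Q_0\ge0.757+0.307T_0$ for $k=0$, and $Q_1-\theta\ge1.02$ for $k=1$. It therefore suffices to prove

$$\Sigma\ge0.53|\zeta_0|^2+0.32|\zeta_1|^2.\tag{19}$$

Using $\lambda=\theta r^3$, we compute $Y_2-Y_1=(1+\theta)\zeta_1$ and

$$D:=\tfrac12(Y_1+Y_2)-Y_0=(1+\theta r^2)\zeta_0+\big(\tfrac{1-\theta}2-\theta r\big)\zeta_1 .$$

Minimizing $\Sigma$ over $y$ gives

$$\Sigma\ge\tfrac{1+\theta}2|\zeta_1|^2+\Big(\tfrac2{2+\beta}+\tfrac{1+\theta}2\Big)^{-1}|D|^2\ge0.75|\zeta_1|^2+|D|^2/1.75 .$$

Since $r=(1+2\theta)^{-1/3}$, we have $\theta r^2\ge0.31$ and $\theta r\le0.7$. Thus $1.31|\zeta_0|\le|D|+0.7|\zeta_1|$, and

$$1.31^2|\zeta_0|^2\le(1.75+0.49/0.43)\big(\Sigma-0.32|\zeta_1|^2\big).$$

This implies (19) and completes the proof of Lemma 4. ∎

## 4 Proof of Proposition 2

The notation in this section is independent of Section 3.

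### 4.1 Odd $K$

Since $\Lambda\ge\rho_K(\beta)$, the intermediate value theorem gives $\kappa\in(1/\Lambda,1]$ with

$$\mu:=(1-\kappa\Lambda)^K=-\frac{2-\beta}{2-\beta+2\beta\kappa}.$$

Choose positive vectors $\vec y^*$ and $\vec q^*$. Set $R=E\vec y^*$, $D_i=[0,\infty)$ and

$$f_i(x)=(E^T\vec q^*)_i\,x-\tfrac12(\kappa^{-1}-1)c_i(x-y_i^*)^2 .$$

Then $(\vec y^*,\vec q^*)$ is stationary, and the algorithm is affine near this point.

Let $\phi$ be a unit eigenvector of $V^{-1/2}E^TAEV^{-1/2}$ with eigenvalue $\Lambda$. For small scalars $y$ and $u$, the plane

$$\vec y=\vec y^*+yV^{-1/2}\phi,\qquad\vec q=\vec q^*+(u/\Lambda)AEV^{-1/2}\phi$$

is preserved. On it, the users respond with $x=\kappa(y-u)$, and a dual update adds $\Lambda x$ to $u$. One round is therefore

$$u^+=y-\mu(y-u),\qquad y^+=(1-\beta)y+\beta\kappa\mu(y-u).$$

If $y\ne0$ is small and $y-u=2y/(1+\mu)$, then $(y^+,u^+)=-(y,u)$. This orbit has period two. ∎

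### 4.2 Even $K$

Let $\epsilon>0$ be a small absolute constant. All constants in $O(\cdot)$ below are independent of $K$, $\beta$ and $\epsilon$. Put

$$r=(1-\beta\epsilon^2)^{1/K},\qquad I=1+\Big\lceil\frac{2K(1+r)}{\beta\epsilon^2}\Big\rceil,\qquad\alpha=\frac{1+r}{I-1}.$$

Then $\alpha\le\beta\epsilon^2/(2K)$, and the ratio of the two sides is $1+O(\epsilon^2)$.

Take one link and $I$ single-path users, with $E^1_{i1}=c_i=1$ and $f_i(x)=Xx$. The constant $X$ is chosen below. Let $D_i=[0,\infty)$ for $i<I$, let $D_I=[0,2]$, and let $R=(I-1)X+1$. Since $r\le1-\beta\epsilon^2/K$,

$$\Lambda=\alpha\mathcal S\mathcal L=1+r+\alpha\le2-\frac{\epsilon^2}2\cdot\frac\beta K .$$

So we can take $c_0=\epsilon^2/2$ once we exhibit a nonconvergent orbit.

**The recursion.** Start the first $I-1$ users at a common value. Write their proximal centers as $X+y$, the center of user $I$ as $1+z$ with $z\in[-1,1]$, and the price as $X-v$. For the moment, ignore the nonnegativity constraints on the price and on the first $I-1$ rates.

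Let $\operatorname{clip}$ denote projection onto $[-1,1]$. Within a round, the rates are $X+w_k$ and $1+s_k$, where

$$w_k=y+v_k,\qquad s_k=\operatorname{clip}(z+v_k),\qquad w_{k+1}=-rw_k-\alpha s_k.\tag{20}$$

Put $Y=\epsilon y$ and $h=\beta\epsilon$. Since $K$ is even, the rounds satisfy

$$\begin{aligned}
v(t+1)&=v(t)-hY(t)+h\epsilon\,(S(t)-v(t)),\\
Y(t+1)&=Y(t)+hv(t+1),\\
z(t+1)&=z(t)+\beta\big[\operatorname{clip}(z(t)+v(t+1))-z(t)\big],
\end{aligned}\tag{21}$$

where

$$S(t)=\frac\alpha{\beta\epsilon^2}\sum_{k=0}^{K-1}(-1)^kr^{K-1-k}s_k,\qquad|S(t)|\le\tfrac12 .$$

Start from $(Y,v,z)=(0,1/5,0)$. The linear part of the $(Y,v)$ recursion has determinant $1-h\epsilon$ and trace $2-h\epsilon-h^2$, so it is stable. Its forcing is bounded. Hence the orbit and all its inner iterates are bounded, independently of $X$. For large $X$, the ignored constraints are never active, and (21) is an actual orbit of algorithm $\mathcal A$.

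**The energy balance.** Let $H=Y^2+v^2-hYv$. From (21),

$$H(t+1)-H(t)=h\epsilon\,\big(v(t)+v(t+1)\big)\big(S(t)-v(t)\big).\tag{22}$$

Fix $t_0$, and let $a=\sqrt{H(t_0)}$ and $n=\lceil2\pi/h\rceil$. Each round rotates $(Y,v)$ by the angle $h$, up to an error $O(h\epsilon(1+|Y|+|v|))$. Summing these errors with the discrete Gronwall inequality gives, for some $\phi_0$,

$$(Y,v)(t_0+j)=a(\sin\phi_j,\cos\phi_j)+O(\epsilon(1+a)),\qquad\phi_j=\phi_0+jh,\quad0\le j\le n.\tag{23}$$

We claim that $a\ge1/10$ implies $\sqrt{H(t_0+n)}\ge1/10$. For $a\ge1/5$, this follows from (23). So let $1/10\le a\le1/5$.

Call $j$ *regular* if $jh\ge\epsilon^{1/3}$ and $\phi_j$ is at distance at least $2\epsilon^{1/3}$ from every multiple of $\pi/2$. All but a fraction $O(\epsilon^{1/3})$ of the indices are regular.

Fix a regular $j$. In that round and the preceding $\lfloor\epsilon^{1/3}/h\rfloor$ rounds, $v$ has the sign of $\cos\phi_j$, and $|v|\ge\epsilon^{1/3}/20$. During these rounds, (21) changes the distance $d=1-z\operatorname{sgn}\cos\phi_j\in[0,2]$ according to

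$$d\mapsto d-\beta\min\{d,|v|\}\le(1-\beta\epsilon^{1/3}/40)\,d .$$

Since $h=\beta\epsilon$, it follows that $z(t_0+j)=\operatorname{sgn}\cos\phi_j+O(\epsilon)$.

Within round $t_0+j$ we have $w_0=O(1/\epsilon)$, so (20) gives $w_k=(-1)^kw_0+O(\epsilon)$. There are two cases.

- For even $k$, $v_k=v+O(\epsilon)$. Hence $s_k=\operatorname{sgn}\cos\phi_j+O(\epsilon)$.
- For odd $k$, $v_k=-2y+O(1)$, where $|y|\ge\epsilon^{-2/3}/20$. Hence $s_k=-\operatorname{sgn}\sin\phi_j$.

Thus, for regular $j$,

$$S(t_0+j)=\tfrac14(\operatorname{sgn}\cos\phi_j+\operatorname{sgn}\sin\phi_j)+O(\epsilon).$$

Summing (22) over the $n$ rounds, we obtain

$$\begin{aligned}
\frac{H(t_0+n)-H(t_0)}\epsilon&=\int_0^{2\pi}2a\cos\phi\,\Big(\frac{\operatorname{sgn}\cos\phi+\operatorname{sgn}\sin\phi}4-a\cos\phi\Big)d\phi+O(\epsilon^{1/3})\\
&=2a(1-\pi a)+O(\epsilon^{1/3}).
\end{aligned}$$

For a sufficiently small absolute $\epsilon$, this is positive on $1/10\le a\le1/5$. The claim follows.

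By induction, $H(t)\ge1/100$ whenever $t$ is a multiple of $n$. If the orbit converged, (21) would force $v\to0$ and $\limsup|Y|\le\epsilon/2$. Then $\limsup H\le\epsilon^2/4$, a contradiction. ∎

## 5 Related Works and Concluding Remarks

The algorithm, and the use of a weighted primal-dual distance to analyze it, are due to Lin and Shroff [1, 2]. Several later results concern one dual update per round. Zhang et al. [3] enlarge the stepsizes in a power allocation problem. For $K=1$ and $\beta_i=1$, algorithm $\mathcal A$ is a case of the primal-dual fixed-point method of Chen, Huang and Zhang [4], whose theorem gives $\Lambda<1$. The value $\rho_1(\beta)=4/(2+\beta)$ agrees with the optimal constant of He, Ma and Yuan [5] for the proximal augmented Lagrangian method. Their setting corresponds to an affine $f$ without the sets $C_i$. Li and Yan [6] establish the tight constant $4/3$ for related one-step methods.

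For several inner updates, the closest work that we know is that of Chen and Loris [7]. They prove convergence for $\Lambda<1$ when the primal update uses the average of the inner iterates, and they remark that this condition appears too restrictive. Proposition 1 keeps the last iterate, as in [1], and allows a different relaxation parameter for each user. Its proof uses only closed convexity of $g$ and $h$, their normalization at a stationary point, and separability of $g$ over the users.

Several of our tools come from elsewhere. Completing a matrix to an isometry is the device of O'Connor and Vandenberghe [8]. Tight analyses of the proximal gradient method by weighted sums of convexity inequalities appear in [9]. Rotaru, Glineur and Patrinos [10] use inequalities between iterates two steps apart to handle long gradient steps, as we do in (9) and (10). Section 4.2 applies the classical averaging method of Krylov and Bogoliubov.

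For even $K$, we have determined the order of $2-\Lambda^*(K,\beta)$ but not its exact value, and we have not tried to optimize $c_0$. All results here assume synchronous updates and exact load measurements.
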